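\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\bc}{\mathbf c}
\newcommand{\T}{{\rm T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

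\title[Linear stability preservers]{Linear stability preservers for matrix polynomials of Hurwitz type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix polynomial with nonsingular leading coefficient is of Hurwitz type if it is Hurwitz stable and the ratio of its odd and even parts is self-adjoint. For degree $n\ge3$ and size $p\ge2$, we determine all complex linear maps that send these polynomials to nonsingular $p\times p$ matrices, and all that send them to stable $p\times p$ polynomials. Up to transposition and a right factor, such a map evaluates the even and odd parts at one common argument and combines the two values, subject to an explicit sector condition. In particular, the Gauss-Lucas and Garloff-Wagner theorems fail for real $2\times2$ polynomials of Hurwitz type in every degree $n\ge3$. For $p\ge2$ we also find the stability preservers when self-adjointness is not assumed.
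\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

We write $\C^{p\times p}$ for the complex $p\times p$ matrices and $I$ for the identity matrix. The transpose and the conjugate transpose of $A$ are $A^{\T}$ and $A^*$, and $A\succ0$ means that $A$ is self-adjoint and positive definite. The closed right half-plane is denoted by $\Pi$. Let $\cP_n$ be the space of matrix polynomials
\[
F(z)=\sum_{k=0}^nA_kz^{n-k}=F_e(z^2)+zF_o(z^2),\qquad A_k\in\C^{p\times p},
\]
where $F_e$ and $F_o$ are the \emph{even part} and the \emph{odd part} of $F$. A matrix polynomial is \emph{(Hurwitz) stable} if its determinant has no zeros in $\Pi$. Let $\cS_n$ consist of the stable $F\in\cP_n$ with $\det A_0\neq0$.

For $F\in\cS_n$ the matrix $F_e(0)$ is nonsingular, so $R_F:=-F_oF_e^{-1}$ is a well-defined rational matrix function. It is self-adjoint exactly when
\begin{equation}\label{SA}
F_e(\bar w)^*F_o(w)=F_o(\bar w)^*F_e(w),\qquad w\in\C.
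\end{equation}
Let $\cH_n$ be the set of $F\in\cS_n$ satisfying \eqref{SA}. Its elements are said to be \emph{of Hurwitz type}. We have $F\in\cH_n$ if and only if $FA_0^{-1}\in\cH_n$, and the monic elements form the class studied in \cite{CR1,ZD,Z}. They share much of the theory of real stable polynomials. Zhan and Dyachenko \cite{ZD} characterize them through Markov parameters and continued fractions. Zhan \cite[Theorem 3.6]{Z} characterizes them by coprimeness and sign conditions together with the \emph{Herglotz-Nevanlinna property} of $R_F$: in the upper half-plane, $R_F$ is holomorphic and has nonnegative definite imaginary part.

In the scalar case, stability also survives many linear operations. Examples are differentiation, by the Gauss-Lucas theorem, and the Hadamard product of real stable polynomials, by a theorem of Garloff and Wagner \cite{GW}. For complex polynomials there is a complete description.

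\begin{theorem*}[\textit{Borcea-Br\"and\'en theorem}] \cite{BB}
Let $\mathcal N$ consist of $0$ and the scalar polynomials without zeros in the open right half-plane. A linear map $\tau$ of rank at least two, defined on polynomials of degree at most $n$, sends elements of $\mathcal N$ into $\mathcal N$ if and only if $\tau[(z+u)^n]\ne0$ for $\re z>0$, $\re u>0$.
\end{theorem*}

We ask which linear operations keep the polynomials of Hurwitz type stable. The closest results known to us concern single operations. Szyma\'nski and Wojtylak \cite{SW} obtain a matrix Gauss-Lucas theorem under a stronger hypothesis than stability, called hyperstability. Choque-Rivero \cite{CR3} shows that the coefficients of a monic $F\in\cH_n$ have positive determinants if $n\le3$, and gives a counterexample for $n=4$.

Our answer is that the only such operations are those explained by the values of $R_F$. To state it, put $m_e:=\lfloor n/2\rfloor$ and $m_o:=\lfloor (n-1)/2\rfloor$, and homogenize the two parts of $F$:
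\[
F_e[r,s]:=\sum_{j=0}^{m_e}A_{n-2j}\,r^js^{m_e-j},\qquad
F_o[r,s]:=\sum_{j=0}^{m_o}A_{n-1-2j}\,r^js^{m_o-j}.
\]
For $(r,s)\in\C^2\setminus\{0\}$ let
\[
\Sigma(r,s):=\begin{cases}
\{-\alpha\bar s-\beta\bar r:\ \alpha,\beta>0\},& n\text{ even},\\
\{-\alpha-\beta\bar rs:\ \alpha,\beta>0\},& n\text{ odd}.
\end{cases}
\]
This set is an open sector, a ray or a line. Given also $C_1,C_2\in\C^{p\times p}$, we call $(r,s,C_1,C_2)$ \emph{admissible} if
\[
\rank\begin{bmatrix}C_1&C_2\end{bmatrix}=p\quad\text{and}\quad
\xi^*C_1C_2^*\xi\notin\Sigma(r,s)\ \text{ for all }\xi\in\C^p\setminus\{0\}.
\]
Linear maps are complex linear. A formula for a map holds \emph{up to transposition} if it holds for the map itself or for the map followed by transposition.

\begin{theorem}\label{ThmGrace}
Let $n\ge3$ and $p\ge2$. A linear map $\cL:\cP_n\to\C^{p\times p}$ takes only nonsingular values on $\cH_n$ if and only if, up to transposition,
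\begin{equation}\label{Form}
\cL(F)=\bigl(C_1F_e[r,s]+C_2F_o[r,s]\bigr)N,
\end{equation}
where $N$ is nonsingular and $(r,s,C_1,C_2)$ is admissible.
\end{theorem}

If $(r,s)=(w,1)$ and $F_e(w)$ is nonsingular, then \eqref{Form} reads
\[
\cL(F)=\bigl(C_1-C_2R_F(w)\bigr)F_e(w)N.
\]
Thus the nonsingularity of $\cL(F)$ is a statement about a single value of the Herglotz-Nevanlinna function.

Under the same assumptions on $n$ and $p$, the linear maps sending $\cH_n$ to stable $p\times p$ polynomials arise by letting $r,s,C_1,C_2,N$ depend polynomially on $z$ (Theorem \ref{ThmMain}). A scalar operator applied entrywise works for all sizes once it works for one size $p\geq2$ (Theorem \ref{ThmEntry}). The derivative fails, and so does the Hadamard product with any real stable scalar polynomial of degree $n$. Each of $A_2,\dots,A_{n-2}$ can be singular, so the failure found in \cite{CR3} occurs in all degrees $n\ge4$ and at all these indices (Corollary \ref{CorFail}). On the larger set $\cS_n$ only weighted substitutions remain, up to transposition (Theorem \ref{ThmAll}). Scalar results of this rigid kind are known for bounded zero-free regions and unrestricted degree \cite{GL}; here the rigidity comes from noncommutativity.

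Section \ref{SecGrace} contains the proof of Theorem \ref{ThmGrace}. Section \ref{SecMain} derives the classification of stability preservers and ends with examples.

\section{Proof of a Grace-type theorem for matrix polynomials}\label{SecGrace}

The scalar counterpart of Theorem \ref{ThmGrace} is the following form of Grace's theorem.

\begin{theorem*}[\textit{Grace theorem for a half-plane}] \cite[Chapter 3]{RS}
The sum $\sum_{k=0}^n b_ka_k$ is nonzero for every stable complex polynomial $\sum_k a_kz^{n-k}$ of degree $n$ if and only if $\sum_k\binom nkb_ku^k\ne0$ for $\re u>0$.
\end{theorem*}

These vectors $(b_k)$ form a set with nonempty interior. For $p\ge2$ and $n\ge3$ we shall see that the weights must instead obey a two-term recurrence.

We start from the continued fraction description of $\cH_n$. It is known \cite{CR1,ZD,CR2}, and we include a proof by Routh's reduction in the form that we need.

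\begin{lemma}\label{LemRouth}
A polynomial $F$ belongs to $\cH_n$ if and only if $F=G_n+G_{n-1}$, where $G_{-1}=0$, $G_0$ is a nonsingular constant matrix and
\begin{equation}\label{Rec}
G_k=z\bc_kG_{k-1}+G_{k-2},\qquad \bc_k\succ0,\quad k=1,\dots,n.
\end{equation}
Here $G_0=F(0)$, and the $\bc_k$ are real if $F$ is real. Moreover, if $n\ge2$ and $w\in\C$, then $F_e(w)$ and $F_o(w)$ have no common nonzero null vector, and
\begin{equation}\label{CD}
F_e(w)^*F_o(w)=X+\bar wY\quad\text{for some }X,Y\succ0\text{ depending on }w.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{Rec}. Then $G_k$ has degree $k$ and a nonsingular leading coefficient. It equals $g_k(z^2)$ for even $k$ and $zg_k(z^2)$ for odd $k$, where
\[
g_k=\bc_kg_{k-1}+g_{k-2}\quad(k\text{ odd}),\qquad g_k=w\bc_kg_{k-1}+g_{k-2}\quad(k\text{ even}).
\]
The two parts of $F$ are $g_n$ and $g_{n-1}$. Running the recurrence backwards shows that a common null vector of their values is annihilated by $G_0$. By induction, $F_e(w)^*F_o(w)=X+\bar wY$, where $X$ and $Y$ are the sums of $g_{k-1}(w)^*\bc_kg_{k-1}(w)$ over the odd and the even $k\in\{1,\dots,n\}$, respectively. Taking $w$ real gives \eqref{SA}. Since $g_0$ and $g_1$ are nonsingular constants, we also get \eqref{CD}.

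Let $F(z)x=0$ with $z\in\Pi\setminus\{0\}$, and put $w=z^2$. Then
\[
-\|F_e(w)x\|^2=z\,x^*Xx+\bar z|z|^2x^*Yx
\]
has nonnegative real part. Hence $F_e(w)x=F_o(w)x=0$ and $x=0$. As $F(0)=G_0$, we conclude that $F\in\cH_n$.

For the converse we use induction on $n$. Let $n\ge1$ and, without loss of generality, let $F\in\cH_n$ be monic. Write $F=F^++F^-$, where $F^+$ collects the terms whose degrees have the parity of $n$. By \eqref{SA}, $A_1=A_1^*$ and $(F^+)^*F^-$ is skew-adjoint on the imaginary axis. Therefore
\[
S(z):=(-1)^nF(-z)F(z)^{-1}=I-2A_1z^{-1}+O(z^{-2})
\]
is unitary on that axis and, by the maximum principle, contractive in $\Pi$. So $A_1$ is nonnegative definite. Suppose that $A_1x=0$ with $\|x\|=1$. The function $x^*S(z)x=1+O(z^{-2})$ has modulus at most $1$ in $\Pi$, which forces it to be constant. Then $Sx=x$, that is, $F(z)^{-1}x=(-1)^nF(-z)^{-1}x$. This rational function has no poles and vanishes at infinity, a contradiction. Thus $\bc_n:=A_1^{-1}\succ0$.

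For $0\le t\le1$ the polynomial $F_t:=F-tz\bc_nF^-$ satisfies \eqref{SA}. On the imaginary axis,
\[
\|F_tx\|^2=\|(F^+-tz\bc_nF^-)x\|^2+\|F^-x\|^2>0\qquad(x\neq0).
\]
For $t<1$ its leading coefficient is $(1-t)I$, so it is stable by continuity of zeros. The limit $F_1$ has degree $n-1$ and leading coefficient $A_1$, and it is stable by Hurwitz's theorem. The induction hypothesis gives $G_{n-1}=F^-$ and $G_{n-2}=F^+-z\bc_nF^-$, which is \eqref{Rec} for $k=n$.
\end{proof}

The next lemma supplies the test polynomials. Its second part exhibits large convex subsets of $\cH_n$.

\begin{lemma}\label{LemFamilies}
\begin{enumerate}
\item[(a)] $\cH_n$ contains $\diag(f_1,\dots,f_p)$ for all real stable $f_j$ of degree $n$. If $F\in\cH_n$ and $P$ is nonsingular, then $\cH_n$ contains $FP$ and
\[
PF_e(z^2)+z(P^*)^{-1}F_o(z^2).
\]
\item[(b)] Let $n\ge2$ and let $\Phi\in\cH_{n-2}$ be real with $\Phi(0)=I$. There is a real $\Psi\in\cP_n$ such that
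\begin{equation}\label{Family}
\Phi(z)(z^2M+K)+\Psi(z)\in\cH_n\quad\text{for all }M,K\succ0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Only the last claim of (a) needs comment. In \eqref{Rec}, replace $G_0$ by $PG_0$, and replace $\bc_k$ by $(P^*)^{-1}\bc_kP^{-1}$ for odd $k$ and by $P\bc_kP^*$ for even $k$.

For (b), let $\widetilde G_k$ and $\widetilde\bc_k$ correspond to $\Phi$. Run \eqref{Rec} with $G_0=K$, $\bc_1=K^{-1}$, $\bc_2=M$ and $\bc_{k+2}=\widetilde\bc_k$. Then $G_1=zI$ and $G_2=z^2M+K$. By linearity, $G_{k+2}=\widetilde G_k\cdot(z^2M+K)+\widehat G_k$, where $\widehat G_k$ solves the recurrence of $\Phi$ with $\widehat G_{-1}=zI$ and $\widehat G_0=0$. Take $\Psi=\widehat G_{n-2}+\widehat G_{n-3}$.
\end{proof}

Below, $\K$ stands for $\R$ or $\C$. We need three elementary facts, the last of which is well known (see \cite{BS}).

\begin{lemma}\label{LemLA}
\begin{enumerate}
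\item[(a)] If $x,u\in\K^p$ and $x^*u>0$, then $Mx=u$ for some $M\succ0$ over $\K$.
\item[(b)] If $x,y\in\K^p$ are linearly independent, then every vector in $\K^p$ equals $Mx+Ky$ for some $M,K\succ0$ over $\K$.
\item[(c)] Let $S_0,S_1$ be $\K$-linear maps such that $S_0\xi,S_1\xi$ are linearly dependent for every $\xi$. Then $S_0,S_1$ are linearly dependent, or they have the same one-dimensional range.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $M=uu^*/(x^*u)+I-xx^*/(x^*x)$.

(b) Given $v$, solve $x^*u=1$, $y^*(v-u)=1$ for $u$ and apply (a) twice.

(c) If, say, $\rank S_0\ge2$, write $S_1\xi=\kappa(\xi)S_0\xi$ for $\xi\notin\ker S_0$. Comparison of $\xi$, $\eta$ and $\xi+\eta$ gives $\kappa(\xi)=\kappa(\eta)$ whenever $S_0\xi,S_0\eta$ are independent. So $\kappa$ is constant and $S_1=\kappa S_0$. If both ranks equal one, evaluate at a vector outside both kernels. The case of a zero map is trivial.
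\end{proof}

Let $\cV_k$ be the space of columns of $p$ polynomials over $\K$ of degree at most $k$. Linear maps on $\cV_k$ act on matrix polynomials column by column. In particular, a functional turns a matrix polynomial into a row vector.

\begin{lemma}\label{LemWedge}
Let $p\ge2$ and let $\phi,\psi$ be linear functionals on $\cV_k$. If the rows $\phi(\Phi),\psi(\Phi)$ are linearly dependent for every real $\Phi\in\cH_k$, then $\phi,\psi$ are linearly dependent.
\end{lemma}

\begin{proof}
The alternating form $\omega(u,v):=\phi(u)\psi(v)-\phi(v)\psi(u)$ has rank at most two and vanishes on the first two columns of each real $\Phi\in\cH_k$. We have to show that $\omega=0$.

Let $P$ be real and nonsingular, and let $x_j$ and $y_j$ be the columns of $P$ and $(P^\T)^{-1}$. Let $a,c$ be even and $b,d$ odd real polynomials of degree at most $k$. Lemma \ref{LemFamilies}(a) gives
\[
\omega(ax_1+by_1,\ cx_2+dy_2)=0
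\]
whenever $a+b$ and $c+d$ are stable of degree $k$. Such polynomials form a nonempty open set, so by bilinearity the identity holds for all $a,b,c,d$. Hence
\[
\omega(ax_1,cx_2)=\omega(by_1,dy_2)=\omega(ax_1,dy_2)=0.
\]
Any two independent real vectors occur as $x_1,x_2$, and also as $y_1,y_2$. By continuity, $\omega$ vanishes on pairs of even columns and on pairs of odd columns.

Any two nonzero orthogonal real vectors occur as $x_1,y_2$. For fixed $a,d$ it follows that $\omega(ax,dy)=\kappa\,x^\T y$ with a constant $\kappa$. If $e_1,e_2$ are the first two standard basis vectors, the Gram matrix of $\omega$ on $ae_1,ae_2,de_1,de_2$ is
\[
\begin{bmatrix}0&\kappa I_2\\-\kappa I_2&0\end{bmatrix}.
\]
Its rank is at most two, so $\kappa=0$. Thus $\omega=0$.
\end{proof}

We come to the central step.

\begin{proposition}\label{ProRigid}
Let $n\ge3$, $p\ge2$ and $B_0,\dots,B_n\in\K^{p\times p}$. Suppose that
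\begin{equation}\label{Left}
L(F):=\sum_{k=0}^nB_kA_k
\end{equation}
is nonsingular for every $F\in\cH_n$ with coefficients over $\K$. Then there is $(r,s)\in\K^2\setminus\{0\}$ such that
\begin{equation}\label{Geom}
sB_k=rB_{k+2},\qquad k=0,\dots,n-2.
\end{equation}
\end{proposition}

\begin{proof}
Regard $L$ as a map $\cV_n\to\K^p$. For $\xi\in\K^p$ define functionals on $\cV_{n-2}$ by $\phi_\xi(v):=\xi^\T L(z^2v)$ and $\psi_\xi(v):=\xi^\T L(v)$. If $F$ is the polynomial in \eqref{Family}, then
\[
\xi^\T L(F)=\phi_\xi(\Phi)M+\psi_\xi(\Phi)K+\xi^\T L(\Psi).
\]
Were the rows $\phi_\xi(\Phi),\psi_\xi(\Phi)$ independent, Lemma \ref{LemLA}(b) would give $M,K$ for which this expression vanishes. So they are dependent. Right multiplication removes the normalization $\Phi(0)=I$, and Lemma \ref{LemWedge} shows that $\phi_\xi,\psi_\xi$ are dependent for every $\xi$.

Apply Lemma \ref{LemLA}(c) to $\xi\mapsto\phi_\xi$ and $\xi\mapsto\psi_\xi$. The first alternative says that $sL(z^2v)=rL(v)$ on $\cV_{n-2}$, which is \eqref{Geom}. In the second alternative there are a functional $\theta\neq0$ and vectors $u_0,u_1$ with
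\[
L(v)=\theta(v)u_0,\qquad L(z^2v)=\theta(v)u_1,\qquad v\in\cV_{n-2}.
\]
Since $n\ge3$, we have $\cV_n=\cV_{n-2}+z^2\cV_{n-2}$, so $u_0,u_1$ span the range of $L$. Choose a real stable $f$ of degree $n-2$ with $f(0)=1$ and $x^*:=\theta(fI)\ne0$. Choose $y\ne0$ with $x^*y=0$. For $\Phi=fI$, the polynomial $F$ in \eqref{Family} satisfies
\[
L(F)y=(x^*My)u_1+(x^*Ky)u_0+L(\Psi)y.
\]
The numbers $x^*My$ and $x^*Ky$ can be prescribed arbitrarily in $\K$. Hence $L(F)y=0$ for suitable $M,K$, and the second alternative is impossible.
\end{proof}

The recurrence \eqref{Geom} holds if and only if there are $C_1,C_2$ with
\begin{equation}\label{Solve}
B_{n-2j}=r^js^{m_e-j}C_1\quad(0\le j\le m_e),\qquad B_{n-1-2j}=r^js^{m_o-j}C_2\quad(0\le j\le m_o),
\end{equation}
that is, $L(F)=C_1F_e[r,s]+C_2F_o[r,s]$. We now decide when such a map is nonsingular. The resulting condition on a numerical range is of the kind familiar from the theory of matrix phases \cite{WCKQ}.

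\begin{proposition}\label{ProSector}
Let $n\ge3$, $p\ge1$ and $(r,s)\ne0$. The matrix $L(F)=C_1F_e[r,s]+C_2F_o[r,s]$ is nonsingular for all $F\in\cH_n$ if and only if $(r,s,C_1,C_2)$ is admissible.
\end{proposition}

\begin{proof}
Passing to $(tr,ts,t^{-m_e}C_1,t^{-m_o}C_2)$ with $t\neq0$ changes neither $L$ nor admissibility. So we may assume that $(r,s)=(w,1)$ or $(r,s)=(1,0)$. Accordingly, $\Sigma:=\Sigma(r,s)$ is $\{-\alpha-\beta\bar w:\alpha,\beta>0\}$ or $(-\infty,0)$.

\emph{The ``if'' part.} Let $F\in\cH_n$. Denote by $U,V$ the values of $F_e,F_o$ at $[r,s]$, and by $\widetilde U,\widetilde V$ their values at $[\bar r,s]$. Then
\[
\begin{bmatrix}\widetilde V^*&-\widetilde U^*\end{bmatrix}\begin{bmatrix}U\\V\end{bmatrix}=0,
\]
both factors have rank $p$, and $-y^*\widetilde V^*\widetilde Uy\in\Sigma$ for $y\ne0$. For $(w,1)$ this follows from \eqref{SA} and Lemma \ref{LemRouth}. For $(1,0)$ it follows from $A_0=\bc_nA_1$, because $U,V$ are $A_0,A_1$ in some order.

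If $\xi^*L(F)=0$ with $\xi\ne0$, we therefore have $\xi^*C_1=y^*\widetilde V^*$ and $\xi^*C_2=-y^*\widetilde U^*$ for some $y$. The rank condition gives $y\neq0$. Thus $\xi^*C_1C_2^*\xi\in\Sigma$, contrary to admissibility.

\emph{The ``only if'' part.} We first find the set $W$ of values $-f_o[r,s]/f_e[r,s]$, where $f$ is real and stable of degree $n$. By the classical scalar criterion \cite[Chapter XV]{Gan}, the quotients $f_o/f_e$ are exactly the functions
\[
\gamma_0+\sum_{j=1}^{m_e}\frac{\gamma_j}{w+\mu_j},\qquad 0<\mu_1<\dots<\mu_{m_e},\quad\gamma_1,\dots,\gamma_{m_e}>0,
\]
where $\gamma_0>0$ for odd $n$ and $\gamma_0=0$ for even $n$. In particular, $W$ is invariant under positive scaling.

For $(1,0)$ and for $w\ge0$, clearly $W=\Sigma$. For nonreal $w$, the set $W$ is a connected cone in the open sector $\Sigma$. Its closure contains $-1/(w+\mu)$ for every $\mu>0$, and these points meet every ray of $\Sigma$. So again $W=\Sigma$. For $w<0$ we have $W=\R\cup\{\infty\}$. Indeed, since $n\ge3$, each quotient has a pole, a zero and values of both signs on the negative axis, and we may rescale both the argument and the value.

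The rank condition is obviously necessary. Suppose that $\xi\neq0$, $x_j:=C_j^*\xi$ and $\sigma:=x_1^*x_2\in\Sigma$. We construct $F\in\cH_n$ with $\xi^*L(F)=0$; membership in $\cH_n$ will follow each time from Lemma \ref{LemFamilies}(a).

Except in the case $w<0$, we have $\sigma\ne0$. Choose $f$ with $f_o[r,s]=-\sigma f_e[r,s]$ and, by Lemma \ref{LemLA}(a), choose $M\succ0$ with $Mx_2=x_1/\bar\sigma$. Then $F=f_e(z^2)I+zf_o(z^2)M$ works.

Let $w<0$. If $x_2=0$, take $F=fI$ with $f_e(w)=0$. Otherwise, since $\sigma$ is real, there is a self-adjoint $H$ with $Hx_2=-x_1$. Write $H=Q\diag(h_j)Q^*$ with $Q$ unitary, and choose real stable $f_j$ of degree $n$ whose quotients take the values $h_j$ at $w$. Then $F=Q\diag(f_j)Q^*$ satisfies $F_o(w)=HF_e(w)$, so it works.
\end{proof}

It remains to pass from arbitrary linear maps to those of the form \eqref{Left}. We use the theorem of Marcus and Purves \cite{MP}: \emph{a linear map of $\C^{p\times p}$ into itself that sends nonsingular matrices to nonsingular matrices has, up to transposition, the form $X\mapsto MXN$.}

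\begin{lemma}\label{LemReduce}
Let $n\ge1$, $p\ge2$, and let a linear map $\cL:\cP_n\to\C^{p\times p}$ take only nonsingular values on $\cH_n$. Then, up to transposition, $\cL(F)=L(F)N$ with $L$ as in \eqref{Left}.
\end{lemma}

\begin{proof}
For a scalar polynomial $f$ of degree at most $n$, put $\cL_f(X):=\cL(fX)$. If $f$ is real and stable of degree $n$, the Marcus-Purves theorem applies to $\cL_f$.

Identify the linear maps on $\C^{p\times p}$ with $\C^{p\times p}\otimes\C^{p\times p}$, so that $X\mapsto MXN$ corresponds to $M\otimes N$. The tensors of rank at most one form an algebraic set. Hence the $f$ for which $\cL_f$ is such a tensor form an algebraic subset of $\C^{n+1}$, and so do those for which $X\mapsto\cL_f(X)^\T$ is. The union of these two sets contains a nonempty open subset of $\R^{n+1}$, so one of them is all of $\C^{n+1}$. After a transposition we may assume that it is the first.

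A linear space of tensors of rank at most one has a common right factor or a common left factor. In the first case $\cL(fX)=M(f)XN$ with $M(f)$ linear in $f$, as required.

In the second case $\cL(fX)=MXN(f)$. Let $f,g$ be real and stable of degree $n$, and put $D:=N(f)N(g)^{-1}$. If $X$ is nonsingular with rows $x_1,\dots,x_p$, then $\diag(f,g,\dots,g)X\in\cH_n$. So the rows $x_1D,x_2,\dots,x_p$ are independent. If $x_1D$ were not a multiple of $x_1$, we could have chosen $x_2=x_1D$. Thus $D$ is scalar. By linearity all $N(f)$ are multiples of $N(g)$, and we are back in the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGrace}]
Sufficiency follows from Proposition \ref{ProSector}. For necessity, Lemma \ref{LemReduce} gives $\cL(F)=L(F)N$ up to transposition, and both factors must be nonsingular for $F\in\cH_n$. Proposition \ref{ProRigid} and \eqref{Solve} yield \eqref{Form}, and Proposition \ref{ProSector} yields admissibility.
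\end{proof}

\section{Main results}\label{SecMain}

Let $T$ be a linear map from $\cP_n$ to the $p\times p$ matrix polynomials. It sends $\cH_n$ to stable polynomials exactly when each map $F\mapsto T(F)(\lambda)$, $\lambda\in\Pi$, is nonsingular on $\cH_n$. We first check that the data found in Section \ref{SecGrace} can be chosen polynomially in $\lambda$.

\begin{lemma}\label{LemPoly}
\begin{enumerate}
\item[(a)] Let $n\ge1$, $p\ge2$, and let $T(F)$ be stable for all $F\in\cH_n$. Then, up to transposition,
\[
T(F)(\lambda)=\Bigl(\sum_{k=0}^nB_k(\lambda)A_k\Bigr)N(\lambda)
\]
with matrix polynomials $B_k$ and $N$.
\item[(b)] Let $n\ge3$, and let $B_0,\dots,B_n$ be matrix polynomials whose values satisfy a nontrivial relation \eqref{Geom} at each of infinitely many points. Then \eqref{Solve} holds identically, with scalar polynomials $r,s$ without common zeros and matrix polynomials $C_1,C_2$.
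\end{enumerate}
\end{lemma}

\begin{proof}
(a) One of the two alternatives in Lemma \ref{LemReduce} occurs for infinitely many $\lambda\in\Pi$. Assume that it is the untransposed one. Let $E_{ij}$ be the matrix units. Arrange the entries $T(z^{n-k}E_{ij})_{ab}$ in a polynomial matrix with rows indexed by $(k,a,i)$ and columns by $(j,b)$. At infinitely many points these entries have the form $(B_k)_{ai}N_{jb}$, so all $2\times2$ minors vanish identically. A polynomial matrix of rank one is the product of a polynomial column and a polynomial row. These two factors give the $B_k$ and $N$.

(b) The tuples $(B_0,\dots,B_{n-2})$ and $(B_2,\dots,B_n)$ are dependent at infinitely many points, hence over the field of rational functions. So \eqref{Geom} holds identically with polynomials $r,s$ without common zeros, and \eqref{Solve} holds with rational $C_1,C_2$. Both $r^{m_e}C_1$ and $s^{m_e}C_1$ are polynomials, so $C_1$ has no poles. The same argument applies to $C_2$.
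\end{proof}

\begin{theorem}\label{ThmMain}
Let $n\ge3$, $p\ge2$, and let $T$ be a linear map from $\cP_n$ to the $p\times p$ matrix polynomials. Then $T(F)$ is stable for every $F\in\cH_n$ if and only if, up to transposition,
\[
T(F)(z)=\Bigl(C_1(z)F_e[r(z),s(z)]+C_2(z)F_o[r(z),s(z)]\Bigr)N(z),
\]
where
\begin{enumerate}
\item[(a)] $r,s$ are scalar polynomials without common zeros;
\item[(b)] $C_1,C_2,N$ are matrix polynomials and $N$ is stable;
\item[(c)] $(r(z),s(z),C_1(z),C_2(z))$ is admissible for every $z\in\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{ProSector} applied at each point of $\Pi$. Conversely, write $T$ as in Lemma \ref{LemPoly}(a). Both factors are nonsingular for $\lambda\in\Pi$ and $F\in\cH_n$. So $N$ is stable, and Proposition \ref{ProRigid} verifies the hypothesis of Lemma \ref{LemPoly}(b). This gives the formula, and (c) follows from Proposition \ref{ProSector}.
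\end{proof}

\begin{remark}
The proof uses only that $\Pi$ is infinite. Replacing it by any infinite set $\Omega\subseteq\C$, and requiring $\det N\ne0$ on $\Omega$, we obtain all linear maps for which $\det T(F)$ has no zeros in $\Omega$ whenever $F\in\cH_n$.
\end{remark}

A linear map $\tau$ from scalar polynomials of degree at most $n$ to scalar polynomials acts on $\cP_n$ entrywise: $\tau(F)=\sum_k\tau(z^{n-k})A_k$. This action commutes with right multiplication by constant matrices, so it is enough to test it on monic polynomials. We can now say which scalar stability preservers extend to the matrix case.

\begin{theorem}\label{ThmEntry}
For $n\ge3$ the following statements are equivalent:
\begin{enumerate}
\item[(a)] for every size $p$, $\tau(F)$ is stable for all $F\in\cH_n$;
\item[(b)] for some size $p\ge2$, $\tau(F)$ is stable for all $F\in\cH_n$;
\item[(c)] $\tau(f)$ is stable for every real stable scalar $f$ of degree $n$, and $\tau$ has the form
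\[
\tau(f)=q_1f_e[r,s]+q_2f_o[r,s]
\]
with scalar polynomials $q_1,q_2,r,s$, where $r,s$ have no common zeros.
\end{enumerate}
If $\tau$ maps real polynomials to real polynomials, it suffices to test real $F$ in {\rm(b)}.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). The choice $F=fI$ gives the first assertion of (c). The second follows from Proposition \ref{ProRigid} at the points $\lambda>0$ and Lemma \ref{LemPoly}(b), with $B_k=\tau(z^{n-k})I$. By \eqref{Solve}, $C_1$ and $C_2$ are then scalar. If $\tau$ is real, we may take $\K=\R$ here, which proves the last sentence.

Assume (c) and fix a point of $\Pi$. Proposition \ref{ProSector} for $p=1$ shows that $(q_1,q_2)\ne0$ and $q_1\bar q_2\notin\Sigma(r,s)$ there. So $(r,s,q_1I,q_2I)$ is admissible for every $p$, and the same proposition gives (a).
\end{proof}

The familiar scalar operations violate \eqref{Geom}.

\begin{corollary}\label{CorFail}
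Let $n\ge3$ and $p\ge2$.
\begin{enumerate}
\item[(a)] For every $\lambda\ne0$ there is a monic $F\in\cH_n$ with $\det F'(\lambda)=0$. It can be chosen real if $\lambda$ is real.
\item[(b)] The coefficients $A_0,A_1,A_{n-1},A_n$ of each $F\in\cH_n$ are nonsingular. For every $k$ with $2\le k\le n-2$ there is a real monic $F\in\cH_n$ with $\det A_k=0$.
\item[(c)] Let $g=\sum_k\gamma_kz^{n-k}$ with all $\gamma_k>0$. The Hadamard product $\sum_k\gamma_kA_kz^{n-k}$ is stable for all $F\in\cH_n$ if and only if $\gamma_{k+2}/\gamma_k$ does not depend on $k$. If $g$ is stable, this product is singular at $z=1$ for some real monic $F\in\cH_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each existence claim follows from Proposition \ref{ProRigid} once \eqref{Geom} is shown to force $r=s=0$.

(a) Here $B_n,B_{n-1},B_{n-2},B_{n-3}$ equal $0,I,2\lambda I,3\lambda^2I$. The equation with index $n-2$ gives $s=0$, and that with index $n-3$ then gives $r=0$.

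(b) The first claim follows from $A_0=\bc_nA_1$ and from \eqref{CD} at $w=0$. For the second, $B_k=I$ is the only nonzero weight, and the equations with indices $k$ and $k-2$ give $s=r=0$.

(c) Evaluation at $z=1$ has $B_k=\gamma_kI$, so the condition is necessary. If it holds, the product equals $\alpha F_e(t^2z^2)+\beta tzF_o(t^2z^2)$ for some $\alpha,\beta,t>0$. This is stable by Lemma \ref{LemFamilies}(a). A stable $g$ satisfies the Hurwitz inequality $\gamma_1\gamma_2>\gamma_0\gamma_3$, so it violates the condition.
\end{proof}

The bound $n\ge3$ in (a) is sharp, since for $F\in\cH_2$ the derivative $(2z\bc_2+I)A_1$ is stable.

Without the symmetry \eqref{SA}, the even and odd parts can no longer be treated separately.

\begin{theorem}\label{ThmAll}
Let $n\ge1$, $p\ge2$, and let $T$ be a linear map from $\cP_n$ to the $p\times p$ matrix polynomials. Then $T(F)$ is stable for every $F\in\cS_n$ if and only if, up to transposition,
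\[
T(F)(z)=C(z)\Bigl(\sum_{k=0}^nA_k\,r(z)^{n-k}s(z)^k\Bigr)N(z),
\]
where $C,N$ are stable matrix polynomials, and $r,s$ are scalar polynomials without common zeros such that $\re(r\bar s)\ge0$ on $\Pi$.
\end{theorem}

\begin{proof}
The middle factor equals $s^nF(r/s)$ if $s\ne0$, and $r^nA_0$ otherwise. It is nonsingular for all $F\in\cS_n$ exactly when $\re(r\bar s)\ge0$. So only the form of $T$ has to be established.

Since $\cH_n\subseteq\cS_n$, Lemma \ref{LemPoly}(a) applies. Fix $\lambda\in\Pi$ and put $L(F):=\sum_kB_k(\lambda)A_k$. If $\Phi\in\cS_{n-1}$ and $1$ is the only eigenvalue of $J\in\C^{p\times p}$, then $\Phi(z)(zI+J)\in\cS_n$. Hence $L(z\Phi)+L(\Phi)J$ is nonsingular.

For independent rows $x,y$ there is such a $J$ with $x+yJ=0$: put $yJ=-x$ and $xJ=y+2x$, and let $J$ be the identity on a complement. Therefore $\xi^\T L(z\Phi)$ and $\xi^\T L(\Phi)$ are dependent for all $\xi\in\C^p$ and $\Phi\in\cS_{n-1}$. This set is open in $\cP_{n-1}$, so the same holds for all $\Phi\in\cP_{n-1}$. As $p\ge2$, the functionals $v\mapsto\xi^\T L(zv)$ and $v\mapsto\xi^\T L(v)$ on $\cV_{n-1}$ are dependent.

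Apply Lemma \ref{LemLA}(c). Its second alternative would give $\rank(L(z\Phi)+L(\Phi))\le1$, which is excluded by $J=I$. Thus $sB_k(\lambda)=rB_{k+1}(\lambda)$ for some $(r,s)\ne0$ and all $k<n$. As in Lemma \ref{LemPoly}(b), this recurrence holds identically with polynomials $r,s$ without common zeros, and $B_k=r^{n-k}s^kC$ for a matrix polynomial $C$.
\end{proof}

We close with two examples. The first shows that $\cH_n$ has more stability preservers than $\cS_n$.

\begin{example}
Let $n\ge3$, $p\ge2$, and let $q,r$ be scalar polynomials. By Proposition \ref{ProSector},
\[
T(F)(z)=F_e(r(z))+q(z)F_o(r(z))
\]
is stable for all $F\in\cH_n$ if and only if $q+\alpha+\beta r$ is stable for all $\alpha,\beta>0$. This covers $F_e(z)+F_o(z)$ and $F_e(z^2+z)+zF_o(z^2+z)$. By Theorem \ref{ThmAll}, such a map can preserve stability on $\cS_n$ only if $r=q^2$.
\end{example}

\begin{example}
Let $F(z):=(zI+D)(z^2M+K)+6zD^{-1}$, where
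\[
D=\begin{bmatrix}1&0\\0&6\end{bmatrix},\qquad
M=\begin{bmatrix}10&7\\7&5\end{bmatrix},\qquad
K=\begin{bmatrix}91&91\\91&92\end{bmatrix}.
\]
It arises from \eqref{Rec} with $G_0=DK$, $\bc_1=6(DKD)^{-1}$, $\bc_2=DMD/6$ and $\bc_3=D^{-1}$. Hence $F\in\cH_3$: it is stable and $R_F$ is a Herglotz-Nevanlinna function. Nevertheless,
\[
F'(1)=(3I+2D)M+K+6D^{-1}=\begin{bmatrix}147&126\\196&168\end{bmatrix}
\]
annihilates $(6,-7)^\T$, so $F'$ is not stable.
\end{example}

\begin{thebibliography}{99}

\bibitem{BB} J. Borcea and P. Br\"and\'en, \emph{P\'olya-Schur master theorems for circular domains and their boundaries}, Ann. of Math. \textbf{170} (2009), 465--492.

\bibitem{BS} M. Bre\v sar and P. \v Semrl, \emph{On locally linearly dependent operators and derivations}, Trans. Amer. Math. Soc. \textbf{351} (1999), 1257--1275.

\bibitem{CR1} A. E. Choque-Rivero, \emph{On matrix Hurwitz type polynomials and their interrelations to Stieltjes positive definite sequences and orthogonal matrix polynomials}, Linear Algebra Appl. \textbf{476} (2015), 56--84.

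\bibitem{CR2} A. E. Choque-Rivero, \emph{On the Hurwitz stability of Hurwitz-type matrix polynomials}, arXiv:2507.10987.

\bibitem{CR3} A. E. Choque-Rivero, \emph{On the coefficients of Hurwitz-type matrix polynomials}, arXiv:2608.30089.

\bibitem{Gan} F. R. Gantmacher, \emph{The theory of matrices}, Vol. 2, Chelsea, New York, 1959.

\bibitem{GW} J. Garloff and D. G. Wagner, \emph{Hadamard products of stable polynomials are stable}, J. Math. Anal. Appl. \textbf{202} (1996), 797--809.

\bibitem{GL} P. C. Gibson and M. P. Lamoureux, \emph{Constructive solutions to P\'olya-Schur problems}, J. Funct. Anal. \textbf{269} (2015), 3264--3281.

\bibitem{MP} M. Marcus and R. Purves, \emph{Linear transformations on algebras of matrices: the invariance of the elementary symmetric functions}, Canad. J. Math. \textbf{11} (1959), 383--396.

\bibitem{RS} Q. I. Rahman and G. Schmeisser, \emph{Analytic theory of polynomials}, Oxford University Press, Oxford, 2002.

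\bibitem{SW} O. J. Szyma\'nski and M. Wojtylak, \emph{Stability of matrix polynomials in one and several variables}, Linear Algebra Appl. \textbf{670} (2023), 42--67.

\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong and L. Qiu, \emph{On the phases of a complex matrix}, Linear Algebra Appl. \textbf{593} (2020), 152--179.

\bibitem{Z} X. Zhan, \emph{Herglotz-Nevanlinna matrix functions and Hurwitz stability of matrix polynomials}, arXiv:2006.16065.

\bibitem{ZD} X. Zhan and A. Dyachenko, \emph{On generalization of classical Hurwitz stability criteria for matrix polynomials}, J. Comput. Appl. Math. \textbf{383} (2021), 113113.

\end{thebibliography}

\end{document}
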